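# Predicting Real-Time Pricing Feedback With Discrete Schedules Is PSPACE-Complete for Two Time Slots

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Ma, Hu, and Spanos gave a pricing condition under which an energy consumption game with a linear price has a unique equilibrium. They suggested rounding for stepwise loads and left load shifting open. This brief gives a lower bound for the combination of these two extensions. With one time slot, convex costs, and finite menus, linearly many cost-reducing moves in a suitable order reach a Nash equilibrium from any start. With two slots, we construct games with $N$ consumers, at most 14 schedules each, and arbitrarily strongly convex costs in which, from a given start, exactly one cost-reducing move exists in each of $2^{\Omega(N)}$ rounds. Predicting the final load is PSPACE-complete. Both lower bounds hold for the quadratic cost of heating, ventilation, and air conditioning (HVAC) consumers if a third, flat-rate slot is added. They concern exact equilibria, and the savings per move are exponentially small.**

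*Index Terms*—**Demand response, load shifting, Nash equilibrium, PSPACE-completeness, real-time pricing (RTP).**

## I. INTRODUCTION

Real-time pricing closes a feedback loop between a provider and its consumers. The price follows the total load, and the consumers revise their plans until none can lower its cost. Since this exchange must finish before the energy is delivered, its duration matters as much as its convergence.

Ma, Hu, and Spanos [1] studied the loop for one time slot and continuous loads. For $N$ consumers with curtailment costs $V_i$ and a price of slope $\lambda>0$, their uniqueness condition is

$$(N-3)\lambda\le V_i''. \tag{1}$$

For stepwise costs, their Remark 1 proposes solving a quadratic model and rounding the result. Their conclusion raises the problem of shifting load between slots.

Games with several slots are well understood when loads are continuous and prices are affine [2]. With discrete schedules, a potential function shows that sequential improvements terminate [3], [4], but gives no polynomial time bound. Short improvement paths are known for unweighted singleton congestion games [5], and fast approximate convergence is known for aggregative games with small players [6].

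In the other direction, the closest results are those for local max-cut and congestion games [7]–[9]. There, every improvement path can be exponentially long, and finding a reachable equilibrium is PSPACE-hard. Exponential lower bounds have recently been obtained for very sparse constraint systems [10], [11]. All these constructions use a growing number of resources or constraints to pass information between players. Under RTP, consumers share only one number per slot.

In this brief, we show that two such numbers suffice for arbitrary polynomial-space computation, even when (1) holds with any margin. For convex costs, two slots is the exact threshold. We know of no earlier PSPACE-completeness result for improvement dynamics with a fixed number of linearly priced resources and menus of bounded size.

The reduction borrows the doors and token-driven gadgets of [12] and [13], a counter of the kind used in [14], and the standard idea of dual-rail logic. The new step is to represent the token by the total load and move it around a circle.

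Sections II and III introduce the tools and the model. Section IV states the main results, and Section V treats HVAC consumers. Section VI illustrates the basic gadget, and Section VII concludes. The proofs are in the appendices.

## II. PRELIMINARIES

### A. Forced Paths

A *move* is a change of strategy by one player. It is *improving* if it strictly lowers that player's cost. A profile without improving moves is a Nash equilibrium.

*Definition 1:* Profiles $\boldsymbol l(0),\dots,\boldsymbol l(T)$ form a *forced path* of length $T$ if each $\boldsymbol l(t+1)$ results from $\boldsymbol l(t)$ by an improving move, and every other move at any of these profiles strictly raises the mover's cost.

In particular, $\boldsymbol l(T)$ is an equilibrium. Any algorithm that starts at $\boldsymbol l(0)$ and uses only moves that are improving at the current profile must follow the path. This holds for sequential, simultaneous, random, and centrally scheduled updates.

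### B. Switch Networks

*Definition 2:* A *switch network* has finitely many ports, one token, and finitely many switches. A switch is a cyclic list of at most three directed arcs between ports, one of which is *current*. The switch *waits* at the tail of its current arc.

If a switch waits at the token's port, the token traverses that arc and the next arc in the list becomes current. The run stops when no switch waits there. The token also carries a sign, initially $+$, which is reversed by certain *marked* arcs. Different list entries count as different arcs.

*Definition 3:* A network with integer port heights $h$ is *admissible* if the following hold.

- **(A1)** Two switches never wait at the port occupied by the token.
- **(A2)** Successive traversals of any arc start with opposite signs.
- **(A3)** Every switch has a positive *drop*, defined as the sum of $h(\text{tail})-h(\text{head})$ over its arcs.

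*Lemma 1 (standard):* Given a circuit $f:\{0,1\}^n\to\{0,1\}^n$, a string $\xi$, and $m$ in unary, computing the first bit of the iterate $f^{3^m}(\xi)$ is PSPACE-hard.

Indeed, let $f$ be the one-step map on configurations of a polynomial-space machine, let the first bit record acceptance permanently, and take $m=n$.

## III. PROBLEM FORMULATION

### A. System Model

There are $K$ slots. Consumer $i$ selects a schedule $l_i$ from a finite menu $S_i\subset\mathbb R^K$. The total load is $L=\sum_i l_i$. As in [1], the price in slot $k$ is $\lambda L^k+p_0$. We fix rational $\lambda>0$ and $p_0\ge0$. The cost to consumer $i$ is

$$C_i(\boldsymbol l)=V_i(l_i)+\sum_{k=1}^K(\lambda L^k+p_0)\,l_i^k. \tag{2}$$

A game is specified by its menus and the values of $V_i$ on them.

### B. Energy Consumption Game

Define the *reduced cost*

$$c_i(a)=\frac{V_i(a)+p_0\sum_k a^k}{\lambda}+\frac{|a|^2}{2}. \tag{3}$$

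A move from $a$ to $a+d$ lowers $C_i$ by $\lambda g$, where the *gain* is

$$g=c_i(a)-c_i(a+d)+\tfrac12|L|^2-\tfrac12|L+d|^2. \tag{4}$$

Thus $\frac12|L|^2+\sum_i c_i(l_i)$ is a potential, as in [3].

Two changes of coordinates preserve the signs of all gains. One multiplies the schedules by $\alpha>0$ and the reduced costs by $\alpha^2$. The other translates each $S_i$ by a vector $b_i$ and assigns the reduced cost $c_i(a)-\langle\sum_jb_j,a\rangle$ to $a+b_i$. We may therefore use negative loads during a construction.

## IV. MAIN RESULTS

We first show that discreteness alone does not prevent fast convergence.

*Theorem 1:* Let $K=1$, let every $V_i$ be convex, and put $M=\sum_i(|S_i|-1)$. From every profile, some sequence of at most $3M$ improving moves reaches a Nash equilibrium. This sequence is computable in polynomial time.

*Proof:* See Appendix A. □

No upper bound on $\lambda$ is needed in Theorem 1. With a second slot, no amount of convexity gives a comparable guarantee.

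*Theorem 2:* For infinitely many $N$, there is a game with $K=2$ and $N$ consumers that has a forced path of length $2^{\Omega(N)}$. Its schedules and cost values are rationals with $O(N)$ bits, and it has the following properties.

1. Every menu consists of at most 14 points of $[1,2]^2$.
2. For every $\mu>0$, each $V_i$ extends to a $C^2$ function on $\mathbb R^2$ with $\nabla^2V_i\succeq\mu I$.

*Proof:* See Appendix B. □

Taking $\mu\ge(N-3)\lambda$ gives (1) in both slots. A provider who knows all the data might hope to skip the iterations and compute their outcome directly. The next theorem excludes a polynomial-time method unless $\mathrm P=\mathrm{PSPACE}$.

*Theorem 3:* The following problem is PSPACE-complete. The input is a two-slot game with properties 1 and 2, a profile promised to start a forced path, and a rational supply level. The question is whether the load in slot 2 at the end of the path exceeds the supply.

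*Proof:* See Appendix B. □

*Remark 1:* In one slot, convexity orders the steps of each consumer's menu. In two slots, it places no restriction on the cost values at the vertices of a convex polygon. Our menus are such vertex sets. If they are replaced by the box $[1,2]^2$, the potential is strongly convex and the equilibrium is unique.

*Remark 2:* The lower bounds concern the exact equilibrium reached from a given profile. Other equilibria may be easy to find. The savings along our paths are exponentially small, so the theorems do not exclude fast convergence to a fixed tolerance.

## V. CONSUMERS WITH HVAC SYSTEMS

Summing the HVAC curtailment cost of [1] over slots with fixed targets $\hat l^k$ gives

$$V_i(l_i)=\theta\gamma^2\sum_k(l_i^k-\hat l^k)^2. \tag{5}$$

Condition (1) becomes $(N-3)\lambda\le2\theta\gamma^2$. Consider two RTP slots followed by an off-peak slot with the flat price $p_0$. The slots are coupled through the menus.

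*Theorem 4:* In this three-slot model, the exponential forced paths of Theorem 2 and the PSPACE-completeness of Theorem 3 hold with at most 14 nonnegative schedules per consumer and the same cost (5) for all consumers. The coefficient $\theta\gamma^2$ may be any positive rational of polynomial bit length, including one that satisfies (1).

*Proof:* See Appendix C. □

*Remark 3:* With the others fixed, a consumer's cost is a constant plus its squared distance from its unconstrained optimum, with coordinate weights $(\theta\gamma^2+\lambda,\ \theta\gamma^2+\lambda,\ \theta\gamma^2)$. Rounding that optimum to the nearest schedule in this metric gives a best response. Theorem 4 therefore applies when the rounding suggested in [1] is performed in this way in each feedback round.

## VI. NUMERICAL EXAMPLE

Table I shows the basic gadget before perturbation. Two consumers $X$ and $Y$ have zero reduced costs, and the initial load is $(1,0)$. The load stays on the unit circle, so every listed move has zero gain.

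**TABLE I. Moves of the basic gadget**

| Move | Consumer | Change | New load |
|---|---|---|---|
| 1 | $X$ | $(-2,0)$ | $(-1,0)$ |
| 2 | $Y$ | $(2,0)$ | $(1,0)$ |
| 3 | $X$ | $(-1,-1)$ | $(0,-1)$ |
| 4 | $Y$ | $(0,2)$ | $(0,1)$ |
| 5 | $X$ | $(0,-2)$ | $(0,-1)$ |
| 6 | $Y$ | $(-1,1)$ | $(-1,0)$ |
| 7 | $X$ | $(2,0)$ | $(1,0)$ |
| 8 | $Y$ | $(-2,0)$ | $(-1,0)$ |

Repeating the table with all signs reversed returns both consumers to their initial schedules. Each then has traced a polygon congruent to $\Omega_2$, where $\Omega_s$ is the cyclic list

$$(0,0),(2,0),\dots,(2s,0),\ (2s,2),\ (2s-1,3),(2s-3,3),\dots,(-1,3),\ (-1,1). \tag{6}$$

The proof uses two facts. Consecutive changes in Table I have inner product at most $-2$. For $s\ge2$, nonconsecutive points of $\Omega_s$ are at distance at least $2\sqrt2$.

## VII. CONCLUSION

With convex costs and finite menus, pricing feedback can be completed in linearly many moves for one slot. For two slots, it can require exponentially many rounds under every update order, and its outcome is PSPACE-complete to predict. Requiring more curvature than (1) does not help, so a worst-case guarantee needs another kind of assumption, such as structured menus or a positive tolerance. We do not know whether the lower bounds hold with two schedules per consumer, or with the cost (5) and no third slot.

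## APPENDIX A
## PROOF OF THEOREM 1

Call two consecutive levels $a<b$ of a consumer a *step*, and define its threshold by

$$t=-\frac1\lambda\left(\frac{V_i(b)-V_i(a)}{b-a}+p_0\right)-b.$$

If the total load without the step is $L$, adding it changes the cost by $\lambda(b-a)(L-t)$. By convexity, each consumer's thresholds decrease as the level rises. Hence, if a move by one step is not improving, no longer move in that direction is improving.

Use the following rule. If some addition is improving, make the one with the largest threshold. Otherwise, make the improving removal with the smallest threshold. The rule stops only at an equilibrium.

Let $\tau$ be the largest threshold of an unused step, or $-\infty$ if there is none. An improving addition exists exactly when $L<\tau$. Call a removal *late* if its threshold is at least the current $\tau$.

Before the first late removal, $\tau$ never increases. Each added step has threshold $\tau$ when it is added, so it is not removed again during this stage. The stage therefore has at most $2M$ moves.

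After a late removal with threshold $t$, we have $\tau=t<L$, so no addition is improving. An improving removal by the same consumer has a larger threshold. An improving removal by another consumer was already improving before the load fell, so its threshold is at least $t$. Thus all later moves are late removals, and this stage has at most $M$ moves. □

## APPENDIX B
## PROOF OF THEOREMS 2 AND 3

### A. From Circuits to Switch Networks

*Lemma 2:* Given $f,\xi,m$ as in Lemma 1, one can construct in polynomial time an admissible network with $O(|f|+m)$ switches and heights of magnitude $O(|f|3^m)$. Its run has at least $3^m$ steps. It stops with sign $-$ at one of two designated ports, according to the first bit of $f^{3^m}(\xi)$.

*Proof:* Write $f$ using input nodes $x_1,\dots,x_n$, two-input NAND nodes, and one-input copy nodes, with copy nodes as outputs. For each $j$, add a buffer node $y_j$, a wire from $y_j$ to $x_j$, and a wire from the $j$th output to $y_j$. By standard padding, we may assume that every node has one or two outgoing wires.

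List the wires in three blocks:

1. the circuit wires, in topological order of their sources;
2. the *transfer* wires from $y_j$ to $x_j$;
3. the wires into the buffers.

One pass through the list is a *sweep*, and two sweeps form a *period*. Let $z_1,\dots,z_J$ be the sources of the wires of a period, in order.

Table II defines the switches. Here $z$ is a node, $\beta\in\{0,1\}$, and $\pi_{J+1}=\kappa_1$. We identify $s_{z\beta}$ with $w_{z\beta}$ unless $z$ is a NAND node.

**TABLE II. Switches of the network**

| Switch | Cyclic list of arcs |
|---|---|
| Memory $M_{z\beta}$ | $w_{z\beta}\to o$; then $r_z\to s_{z'\beta}$ for each wire $(z,z')$, in order |
| Gate 0 of a NAND node $z$ | $s_{z0}\to w_{z1}$; $s_{z0}\to o$ |
| Gate 1 of a NAND node $z$ | $s_{z1}\to o$; $s_{z1}\to w_{z0}$ |
| Program, $1\le t\le J$ | $\pi_t\to r_{z_t}$; $o\to\pi_{t+1}$ |
| Counter, $1\le j\le m$ | $\kappa_j\to e$; $\kappa_j\to e$; $\kappa_j\to\kappa_{j+1}$ |
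| Return | $e\to\pi_1$ |
| Exit | $\kappa_{m+1}\to w_{y_10}$; $\kappa_{m+1}\to\kappa_{m+2}$ |

Node $z$ *holds* $\beta$ if $M_{z\beta}$ waits at $r_z$. It is *empty* if both of its memory switches wait at their $w$ ports. Initially the token is at $\pi_1$. The switches $M_{x_j,\xi_j}$ and $M_{y_j,1-\xi_j}$ are at their second arcs, and all others are at their first arcs.

*Computation and (A1).* Suppose a period starts with the inputs holding $\eta$, the buffers holding the complement $\bar\eta$, all other nodes empty, and all gate switches at their first arcs.

Each program switch sends the token to the source of one wire and then waits, alone, at $o$. The token carries the stored bit to the destination of the wire and returns to $o$. A node becomes empty after its last outgoing wire is processed.

A NAND node is written with 1 on the first arrival of a 0, and with 0 on the second arrival of a 1. In the first sweep it is therefore written exactly once, with the NAND of its inputs. If its inputs in the second sweep are complementary, it receives two 0s and two 1s over the period. It is then written exactly once more, with the complementary value, and both gate switches are restored.

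By induction along the wire list, the first sweep leaves $\bar\eta$ in the inputs and $f(\eta)$ in the buffers. The second leaves $f(\eta)$ and $\overline{f(\eta)}$. Nodes are written only when empty and read only when holding exactly one value.

After each period, the token increments a ternary counter. It returns to $\pi_1$ until the end of period $3^m$, when it exits to $w_{y_10}$. If the first bit of $f^{3^m}(\xi)$ is 1, then $y_1$ holds 0 and the token stops there. Otherwise it moves to $o$ and stops. This proves (A1) and the claim about the final port.

*(A2).* Mark the return arc and the first exit arc. Also mark the two program arcs $o\to\pi_t$ that enter and leave the transfer block of the second sweep. The sign then alternates from period to period, and that transfer block has the sign of the next period.

The memory arcs used in transfers handle complementary values in the second sweep of one period and the first sweep of the next. Each is used once in every such pair of blocks, so its sign alternates.

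Each arc of counter $j$ is used once every $3^j$ periods, which is an odd number. The exit arcs are used at most once. All remaining arcs are used once per period, with alternating signs. The possible final traversal of $w_{y_10}\to o$ has the sign of period $3^m+1$, as required. The final sign is $(-1)^{3^m}$, which is negative.

*(A3).* Put $h(o)=h(e)=0$. Give height 1 to the $w$ ports, height 2 to the $s$ ports of NAND nodes, and height 3 to the $r$ ports. Finally, put

$$h(\pi_t)=-4t,\qquad h(\kappa_{j+1})=3h(\kappa_j)-1.$$

Every memory, gate, and return arc descends. The program and counter switches have drop 1, and the exit switch has drop $-h(\kappa_{m+1})>0$. □

### B. From Switch Networks to Games

*Lemma 3:* An admissible network with a finite run can be converted in polynomial time into a two-slot game with properties 1 and 2 and $O(1)$ consumers per switch, together with an initial profile. This profile starts a forced path at least as long as the run. The final load is a polynomial-time computable function of the final port and sign. For a fixed sign, different ports give different loads in slot 2.

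*Proof:* We proceed in six steps.

**Step 1: Normal form.** We reduce to two kinds of switches. A *relay* has one arc, which is marked. A *door* has one marked arc and one unmarked arc.

Consider an original switch with arcs $a_j\to v_j$, where $j$ is taken modulo $k\le3$. For each $j$, introduce new ports $a_j',b_j,b_j'$ and a door $D_j$ with marked arc $a_j\to a_j'$ and unmarked arc $b_j\to b_j'$. The door waits at $a_j$ if arc $j$ is current, and at $b_j$ otherwise.

Join $a_j'$ to $b_{j+1}$ by a relay. Join $b'_{j+1}$ to $v_j$ by one relay if arc $j$ was marked, and otherwise by two relays through a new port.

A traversal of arc $j$ now passes through $a_j,a_j',b_{j+1},b'_{j+1}$ to $v_j$. It leaves $D_j$ waiting at $b_j$ (if $k>1$) and $D_{j+1}$ waiting at $a_{j+1}$. It uses three marked arcs if arc $j$ was marked, and four otherwise. Each new arc lies on exactly one such passage, so (A1) and (A2) persist.

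Multiply the old heights by 2000, and choose the new heights so that each relay has drop 100. This leaves the $h(b_j)$ free. Put $h(b_1)=0$ and choose the others so that $D_1,\dots,D_{k-1}$ have drop 100. The drops of the doors and their at most nine relays sum to at least 2000. Hence every door and relay has drop at least 100.

Number the ports $1,\dots,R$ so that each triple $a_j',b_j,b_j'$ is consecutive, in this order, and precedes all original ports.

**Step 2: Routes of the load.** Define the rational unit vectors

$$q_t=\left(\frac{1-s^2}{1+s^2},\ \frac{2s}{1+s^2}\right),\qquad s=\frac{t}{1000R}.$$

For $1\le t\le R$, they lie within $0.002$ of $(1,0)$, and their angles increase with $t$. Let $\varepsilon>0$ be a small parameter. For a unit vector $q$, we say that $(1+\varepsilon\rho)q$ has *direction* $q$ and *height* $\rho$.

A token at port $u$ with sign $\pm$ is represented by the load $\pm(1+\varepsilon h(u))q_u$. A traversal of $u\to v$ that starts with sign $+$ is represented by a *route* of loads with the following directions:

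$$\begin{aligned}
\text{marked:}&\quad q_u,\,-q_u,\,q_u,\ \ -\nu,\,\nu,\,-\nu,\ \ -q_v,\,q_v,\,-q_v,\\
\text{unmarked:}&\quad q_u,\,-q_u,\,q_u,\ \ -q_{u+1/2},\ \ q_v,\,-q_v,\,q_v.
\end{aligned}\tag{7}$$

Here $\nu=(0,1)$ if $v<u$, and $\nu=(0,-1)$ otherwise.

The first three points have height $h(u)$. The last three have heights $h(v)-1$, $h(v)-1$, and $h(v)$. The others have height 0, except the middle point of a marked route, whose height is set in Step 4. For sign $-$, negate the route. The routes of successive traversals then join end to end.

**Step 3: Menus.** Give each door and relay two consumers $X$ and $Y$, who alternate in making the displacements along its routes. On a marked route, $X$ moves first. On an unmarked route, $X$ makes the three moves that point the same way, left or right, as its last move on the preceding marked route. Call all these moves *scripted*.

By (A2), each switch repeats a fixed cycle: its routes with certain signs, followed by the same routes negated. Signs not determined by the run are chosen arbitrarily. The second half of a consumer's moves is the negative of the first half, so its moves form a closed polygon. Its menu is the vertex set of this polygon, which has 8 points for a relay and 14 for a door.

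Start each consumer at the vertex preceding its next scripted move. Translate the polygons so that one initial vertex is the load representing the initial token and all others are zero.

These polygons are strictly convex. Consider a door with arcs $a\to a'$ and $b\to b'$, and let $\phi_u$ be the angle of $q_u$. Start from the last move of $X$ on the marked route with sign $+$. Its next seven edges, including that one, have angles

$$\phi_{a'}<\phi_b<\phi_*<\phi_{b'}<\phi_a<\phi_{**}<\pi/2,$$

where $\phi_*$ belongs to its middle move on the unmarked route and $\phi_{**}$ is close to $\pi/4$. The other seven angles are these plus $\pi$. For $Y$ the same holds up to a rotation by $\pi$, except that the last two angles are $\pi/2$ and approximately $3\pi/4$.

For a relay $u\to v$ with $v<u$, the first five angles are replaced by $\phi_v<\phi_u$. The case $v>u$ is the mirror image. In every case, for small $\varepsilon$, the edge direction turns strictly monotonically through one revolution.

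If we set $\varepsilon=0$ and replace every $q_t$ by $(1,0)$, each polygon becomes congruent to $\Omega_2$ or $\Omega_5$ in (6). This replacement changes each edge by at most $0.004$. The two facts in Section VI therefore give, at $\varepsilon=0$:

- **(G1)** Nonadjacent vertices of a menu are at distance greater than $2.7$.
- **(G2)** Consecutive displacements in a route have inner product less than $-1$.

**Step 4: Reduced costs.** Over half a cycle, sum the decreases in height along each consumer's moves. By telescoping, the sums for $X$ and $Y$ add up to the drop of the switch, which is at least 100.

The free middle point ends a move of $Y$ and starts a move of $X$. Choose its integer height so that the sum for $X$ is 50. The sum for $Y$ is then at least 50.

Assign an integer $\sigma$ to each scripted move. Put $\sigma=1$ on the first two moves of every route. Choose $\sigma\ge3$ on the others so that each consumer's total over half a cycle equals its sum of height decreases. This is possible because it makes at most seven moves in half a cycle. Use the same values in the other half.

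Along a scripted move from height $\rho$ to height $\rho'$, let the mover's reduced cost increase by $\varepsilon(\rho-\rho'-\sigma)$. These increments sum to zero around the polygon, so they define $c_i$, with value zero at the initial vertex. By (4), the gain of a scripted move is

$$g^*=\varepsilon\sigma+\tfrac12\varepsilon^2(\rho^2-\rho'^2). \tag{8}$$

**Step 5: No other move improves.** Consider any profile reached by following the run with scripted moves. The gain of any move there has the form $g_0+g_1\varepsilon+g_2\varepsilon^2$. We show that every move other than the next scripted one satisfies

$$g_0<0,\qquad\text{or}\qquad g_0=0\ \text{ and }\ g_1\le-1. \tag{9}$$

At $\varepsilon=0$, the reduced costs vanish and $|L|=1$. A move $d$ to a nonadjacent vertex therefore has $g_0\le|d|-|d|^2/2<0$ by (G1).

It remains to consider the two adjacent vertices. Suppose an edge is scripted to take the load from $A$ to $B$, with gain $g^*$. By (4), traversing it forward or backward at load $L$ has gain

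$$g^{\rm fwd}=g^*-\langle L-A,B-A\rangle,\qquad g^{\rm back}=-g^*+\langle L-B,B-A\rangle. \tag{10}$$

*Case 1: The consumer is between two of its moves in one route.* Only two loads occur, before and after its partner's intervening move. Before that move, going backward has gain $-g^*$, and going forward has $g_0<0$ by (G2) and (10). After it, going forward is the scripted move, and going backward has $g_0<0$ by (G2) and (10).

*Case 2: The consumer is between routes and goes backward.* The edge is one of the last two moves of a route into some port $v$. At $\varepsilon=0$ we have $A=-B$, so $g_0=-|L-B|^2$, evaluated at $\varepsilon=0$. This is negative unless $L$ has the direction of $B$.

In that case, $L$ has height at most $h(v)$, as does every point of (7) with direction $\pm q_v$. The height of $B$ is at least $h(v)-1$. Hence $g_1\le-\sigma+2\le-1$.

*Case 3: The consumer is between routes and goes forward.* The edge is one of the first two moves of a route out of some port $u$. As in Case 2, $g_0<0$ unless $L$ has the direction of $A$. If it does and has height $\rho$, then

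$$g_1=1+2(\rho-h(u)).$$

The only possible heights are $h(u)-1$, which gives $g_1=-1$, and $h(u)$.

Height $h(u)$ occurs in direction $\pm q_u$ only while the token is at $u$, or at the second or third point of a route leaving $u$. The consumer's switch was waiting at $u$ when the token arrived. By (A1), it is the switch that serves the token. The first two points of its route have opposite directions, and by the third point both of its consumers have moved. Thus the move under consideration is exactly the next scripted move.

This proves (9). The argument includes the final profile, where no switch waits at the token's port and there is no next scripted move.

**Step 6: Precision and convexity.** Let $H$ be one plus the largest absolute height. Then $g_1=O(H)$ and $g_2=O(H^2)$, with absolute constants. Distinct directions in (7) are $\Omega(1/R)$ apart. Hence every negative $g_0$ above has magnitude $\Omega(R^{-2})$, and every turning angle in Step 3 is $\Omega(1/R)$.

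Take $\varepsilon=c/(RH)^2$ for a sufficiently small absolute rational constant $c>0$. The polygons remain strictly convex. Every scripted move has gain at least $\varepsilon/2$, and every other move has gain at most $-\varepsilon/2$. The scripted moves thus form a forced path. The loads $(1+\varepsilon h(u))q_u$ also have distinct second coordinates.

All schedules have norm at most 13. Scaling by $1/30$ and translating each menu by $(3/2,3/2)$, as in Section III-B, gives property 1. Equation (3) then defines the values $V_i(a)$.

Since each menu is in strictly convex position, each $a\in S_i$ has an affine function $\psi_a$ that equals 1 at $a$ and is nonpositive on the rest of $S_i$. Given $\mu$, choose $B_0$ so that all $\alpha_a=V_i(a)-\frac\mu2|a|^2+B_0$ are nonnegative. Then

$$\frac\mu2|l|^2-B_0+\sum_{a\in S_i}\alpha_a\max\{0,\psi_a(l)\}^3$$

is a $C^2$ extension of $V_i$ with Hessian at least $\mu I$. This gives property 2. □

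### C. Completion of the Proofs

For Theorem 2, apply Lemmas 2 and 3 with $f$ fixed and $m\to\infty$. Then $N=\Theta(m)$ and the forced path has length at least $3^m$. Since $R=O(m)$ and $H=O(3^m)$, all schedules and cost values have $O(N)$ bits.

For Theorem 3, apply them to an arbitrary instance of Lemma 1. The final load in slot 2 takes one of two distinct known values, according to the required bit. Taking their midpoint as the supply proves PSPACE-hardness. For membership, follow the path while storing only the current profile. □

## APPENDIX C
## PROOF OF THEOREM 4

Take a game from Appendix B. Step 6 provides a rational $\delta>0$ of polynomial bit length such that, at every profile of the forced path, every move changes the mover's cost by at least $\delta$ in absolute value.

Put $\hat l=(2,2,0)$. Choose $B_1$ so that $V_i(a)+B_1\ge\theta\gamma^2|a-(2,2)|^2$ for all $i$ and $a\in S_i$. The function $\zeta\mapsto\theta\gamma^2\zeta^2+p_0\zeta$ is an increasing bijection of $[0,\infty)$. Bisection therefore finds, in polynomial time, rationals $\zeta_{ia}\ge0$ with

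$$\Big|\theta\gamma^2\big(|a-(2,2)|^2+\zeta_{ia}^2\big)+p_0\zeta_{ia}-V_i(a)-B_1\Big|<\frac\delta2.$$

Replace each schedule $a$ by $(a,\zeta_{ia})$ and use the cost (5). The bills in the two RTP slots are unchanged, and every cost difference changes by less than $\delta$. The same path is therefore forced, with the same loads in slots 1 and 2. Membership in PSPACE follows as before. □
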